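# What a Few Labels Are Worth in Sparse Graphs: Sharp Rates up to the Kesten-Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Below the Kesten-Stigum threshold, the two communities of a sparse stochastic block model cannot be recovered from the graph. Sheng and Strohmer showed that revealing any fraction $\rho$ of the labels restores weak recovery, with an overlap of order $\rho$. The known upper bounds have order $\sqrt\rho$. We determine the optimal overlap as $\rho\to0$, including its leading coefficient. For edge probabilities $a/n$ and $b/n$ below the threshold, it has order $\rho$ if $a-b<2$, order $\rho\log(1/\rho)$ if $a-b=2$, and order $\rho^\gamma$ with an explicit $\gamma\in(1/2,1)$ if $a-b>2$. The formula holds for every sublinear number of labels, up to an error $O(n^{-1/2})$, and a weighted census attains it. At the threshold the order is $\rho^{1/4}$. We also show that $\sqrt n$ labels is the boundary for testing below the threshold, and we lower the reveal ratio required by the constrained semidefinite program.

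## 1 Introduction

This section introduces the model and reviews what is known about the effect of revealed labels.

### 1.1 Clustering on Sparse Graphs

The stochastic block model provides a ground truth against which clustering methods can be measured. We use the semi-supervised version of Sheng and Strohmer (2024).

**Definition 1 (Semi-supervised planted bisection).** Let $a>b>0$, and let $2\le m<n$ be even integers. Draw $x\in\{\pm1\}^n$ uniformly subject to $\sum_i x_i=0$. Given $x$, the graph $G$ contains each pair $ij$ independently, with probability $a/n$ if $x_i=x_j$ and $b/n$ otherwise. Independently of the edges, $m/2$ uniformly chosen vertices of each community have their labels revealed. They form the set $R$, and $\rho=m/n$ is the reveal ratio.

Throughout the paper,
$$d=\frac{a+b}2,\qquad \theta=\frac{a-b}{a+b},\qquad \kappa=d\theta=\frac{a-b}2,\qquad \lambda=d\theta^2=\frac{(a-b)^2}{2(a+b)}.$$

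### 1.2 The Kesten-Stigum Threshold

The number $\lambda$ is the signal-to-noise ratio. Without revealed labels, an estimator can have non-vanishing correlation with $x$ exactly when $\lambda>1$ (Mossel et al., 2015, 2018; Massoulié, 2014). For $\lambda<1$, one cannot even reliably distinguish $G$ from an Erdős–Rényi graph.

### 1.3 Semi-Supervised Learning

Zhang et al. (2014) predicted by the cavity method that this transition disappears for every $\rho>0$. Our starting point is the following result.

**Theorem (Sheng and Strohmer, 2024).** *For all fixed $a>b$ and $\rho>0$, the majority vote of the revealed neighbors achieves weak recovery. A test based on a constrained semidefinite program (CSDP) detects the communities if $\rho\ge\rho_0=1-\frac{a-b}{30(1+d)}$.*

For small $\rho$, their guaranteed overlap has order $\rho$. In the other direction, for $\lambda<1$, Kanade et al. (2014) give an upper bound of order $\sqrt\rho$. Cai et al. (2016) give a bound of the same order for local algorithms.

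For fixed side information, Mossel and Xu (2016) proved that belief propagation is optimal in several regimes, including $a-b<2$. Yu and Polyanskiy (2022) proved this for all $a$ and $b$. These results describe the optimal accuracy implicitly, through a distributional fixed point. They do not give its size for small $\rho$, and they do not treat a polynomially small fraction of labels.

## 2 Our Results

Our main goal is to close the gap between $\rho$ and $\sqrt\rho$. Let $U=[n]\setminus R$. Since the revealed labels fix the global sign, we use the signed overlap, and we write $\Omega_n$ for its optimal expectation:
$$\operatorname{Overlap}(\hat x)=\frac1{|U|}\sum_{v\in U}x_v\hat x_v,\qquad \Omega_n=\max_{\hat x}\mathbb E\operatorname{Overlap}(\hat x).$$
The maximum is over all $\pm1$-valued estimators, efficient or not. The best expected fraction of correct guesses is $(1+\Omega_n)/2$.

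**Definition 2 (Weighted census).** Fix a depth $L$. A self-avoiding path $\pi$ from $v\in U$ is *admissible* if its length $|\pi|$ is at most $L$ and its endpoint $u(\pi)$ is its only vertex in $R$. Put
$$S_v=\sum_{\text{admissible }\pi\subset G}\theta^{|\pi|}x_{u(\pi)},\qquad \hat x_v=\operatorname{sgn}S_v,$$
with ties broken by a fair coin.

For $L=1$ this is the census of Sheng and Strohmer. On a tree it is the linearized message passing of Cai et al. (2016), whose guarantee concerns $\lambda>1$.

For $d>1$, let $d^tW_t$ be the size of generation $t$ of a Poisson$(d)$ Galton–Watson tree. Let $W$ be the $L^2$ limit of the martingale $W_t$, and put
$$\ell=\log_d(1/\rho),\qquad \gamma=\frac{\log(1/\theta)}{\log d}.$$
If $\lambda<1<\kappa$, then $1/2<\gamma<1$, and we define
$$h_s(t)=\sum_{k\in\mathbb Z}d^{k-s}\bigl(1-\cos(\theta^{k-s}t)\bigr),\qquad \Psi(s)=\frac2\pi\int_0^\infty\frac{1-\mathbb E e^{-Wh_s(t)}}{t^2}\,dt.$$
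The function $\Psi$ is positive, continuous and periodic with period one.

**Theorem 1 (Optimal overlap below the threshold).** *Fix $a>b>0$ with $\lambda<1$. For every sequence $m=o(n)$,*
$$\Omega_n=(1+o(1))\,r(\rho)+O(n^{-1/2}),\qquad
r(\rho)=\begin{cases}\dfrac{\kappa}{1-\kappa}\,\rho,& a-b<2,\\[2mm] \rho\log_d(1/\rho),& a-b=2,\\[1mm] \Psi(\ell)\,\rho^\gamma,& a-b>2.\end{cases}$$
*The expected overlap of the weighted census satisfies the same formula. Here $L=\lceil\ell+\log_d\ell\rceil$ if $a-b\ge2$, and $L\to\infty$ sufficiently slowly if $a-b<2$.*

**Remark 1.** The expected number of paths examined per vertex is at most $\sum_{t\le L}d^t$, so the census runs in expected polynomial time. The one-step census has expected overlap $(1+o(1))\kappa\rho$, by (11) below. It therefore loses an unbounded factor when $a-b\ge2$. The order $\sqrt\rho$, suggested by an informal Gaussian calculation of Sheng and Strohmer, is not attained for any fixed $\lambda<1$. For their simulation parameters $a=5$ and $b=2$, the true exponent is $\gamma\approx0.676$.

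**Remark 2.** The error $n^{-1/2}$ is the fluctuation scale of a random guess. In the three regimes, $\Omega_n\gg n^{-1/2}$ holds exactly when $m\gg\sqrt n$, $m\gg\sqrt n/\log n$ and $m\gg n^{1-1/(2\gamma)}$, respectively.

At the threshold, the exponent drops to $1/4$.

**Theorem 2 (Optimal overlap at the threshold).** *Fix $d>1$. For fixed $\lambda$ and $\rho>0$, let $\Omega(\lambda,\rho)$ be either the lower or the upper limit of $\Omega_n$ as $n\to\infty$ with $m/n\to\rho$. If $(\lambda,\rho)\to(1,0)$ and $(1-\lambda)/\sqrt\rho$ stays bounded above, then*
$$\Omega(\lambda,\rho)\sim\mathbb E\bigl[\sqrt W\bigr]\left(\frac{\lambda-1+\sqrt{(\lambda-1)^2+4\rho}}{\pi}\right)^{1/2}.$$
*In particular, $\Omega(1,\rho)\sim\sqrt{2/\pi}\;\mathbb E[\sqrt W]\,\rho^{1/4}$.*

Our last result concerns testing. Under the null law $\mathbb P_0$, the labels are generated as before, but $G$ is an independent Erdős–Rényi graph with edge probability $d/n$. Let $A$ be the adjacency matrix and $\tilde A=A-\frac dn\mathbf 1\mathbf 1^\top$. The CSDP of Sheng and Strohmer has value
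$$f(G)=\max\{\langle\tilde A,X\rangle:\ X\succeq0,\ X_{ii}=1\ \forall i,\ X_{ij}=x_ix_j\ \forall i,j\in R\}.$$
A test *succeeds* if both error probabilities tend to zero.

**Theorem 3 (Testing).** *Fix $a>b>0$.*

1. *If $m/\sqrt n\to\infty$, a polynomial-time test succeeds. If $\lambda<1$ and $m=O(\sqrt n)$, no test succeeds.*
2. *The test $\mathbf 1\{f(G)\ge\mathbb E_0f+n^{2/3}\}$ succeeds if $m/n\to\rho\in(0,1)$ and*
$$\rho>\min\Bigl\{\frac1{\sqrt2},\ \frac{\sqrt2}{d^{1/4}},\ 1-\frac1{a-b}\Bigr\}.$$

The earlier requirement $\rho_0$ always exceeds $14/15$. We use the same program with a different rejection level. The new requirement tends to zero as $d\to\infty$, uniformly in the signal strength, and it allows every $\rho>0$ when $a-b\le1$.

### 2.1 Proof Techniques

The optimal overlap is the first absolute moment of a posterior mean. The second moment has order $\rho$, which explains the earlier bound $\sqrt\rho$. However, the second moment comes from the rare vertices that lie close to $R$. When $\kappa>1$, the first moment comes from typical vertices, whose nearest revealed labels lie at distance about $\ell$ and have weight $\theta^\ell=\rho^\gamma$.

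For polynomially small $\rho$, neighborhoods of that radius need not be trees. We therefore work on the finite graph. We bound the second moment of the posterior mean with the exact leading constant, and we show that the census almost attains this bound. Orthogonality then forces the two to be close. A branching process is used only afterwards, to evaluate the census.

Several tools come from earlier work. The likelihood-ratio calculation follows Mossel et al. (2015) and Banks et al. (2016). Self-avoiding path counts were used by Massoulié (2014) and Mossel et al. (2018). The branching coupling is that of Norros and Reittu (2006). The percolation argument uses the Fortuin–Kasteleyn representation, and the condition $\kappa<1$ also appears in Kanade et al. (2014). Periodic factors like $\Psi$ are familiar from smoothing transforms (Durrett and Liggett, 1983). For expansions of the tree recursion without revealed labels, see Sly (2011) and Yu and Polyanskiy (2021).

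### 2.2 Outline

Section 3 proves Theorems 1 and 2. Section 4 proves Theorem 3. Section 5 lists the remaining questions.

### 2.3 Notation

By symmetry, we fix $R$ and its labels. Then $x$ is uniform on the set $\mathcal X$ of balanced labelings that agree with them. Fix $v\in U$ and write
$$N=n-m,\quad p_{ij}=\tfrac dn(1+\theta x_ix_j),\quad x^I=\prod_{i\in I}x_i,\quad M_v=\mathbb E[x_v\mid G],\quad \varepsilon^2=\rho^2+\tfrac1n.$$
Thus $\Omega_n=\mathbb E|M_v|$. Positive constants $c,C$ may depend on the fixed parameters and may change from line to line. We always take $n$ large.

## 3 Weighted Census Method

We first study the posterior distribution. We then compare its mean with the census and compute the size of the census.

### 3.1 The Posterior Distribution

The odds $p_{ij}/(1-p_{ij})$ are proportional to $1+\tau x_ix_j$, where $\tau=\theta+O(1/n)$. By balance, $\prod_{i<j}(1-p_{ij})$ is constant on $\mathcal X$. Hence
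$$\mathbb P(x\mid G)\propto\mathbf 1_{\mathcal X}(x)\prod_{ij\in G}(1+\tau x_ix_j).\tag{1}$$
Let $G^-$ be $G$ with the edges at $v$ deleted. Since $\prod_{j\ne v}(1-p_{vj})$ is also constant on $\mathcal X$, formula (1) holds for $G^-$ as well.

Isolated vertices will absorb the balance constraint. Suppose $\rho$ is bounded away from one, and let $I_\pm$ count the isolated unrevealed vertices with label $\pm1$. Given $x$, their means have order $n$ and differ by $O(1)$. Their variances are $O(n)$ by the Efron–Stein inequality. Therefore
$$\mathbb E(I_+-I_-)^2=O(n),\qquad \mathbb P(\min(I_+,I_-)<cn)=O(1/n).\tag{2}$$
If $\min(I_+,I_-)\ge cn$ and $|k|\le cn/2$, taking successive ratios gives
$$\left|\log\left[\binom{I_++I_-}{I_++k}\Big/\binom{I_++I_-}{I_+}\right]\right|\le \frac{C|k|\,(|I_+-I_-|+|k|)}n.\tag{3}$$
These facts apply to $G$, to $G^-$ and to the graph $H$ of Section 3.4. They remain true if boundedly many vertices are excluded from the counts.

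**Lemma 1.** *Let $\lambda<1$ and $\rho\le1/2$. Let $\Lambda$ be the likelihood ratio of $G$ with respect to $\mathbb P_0$. Let $y$ be a posterior sample, conditionally independent of $x$ given $G$, and put $Q=\langle x,y\rangle/n$. Then*
$$\mathbb E_0\Lambda^2\le Ce^{Cm^2/n},\qquad \mathbb EQ^2\le C\varepsilon^2.$$

*Proof.* Let $\Lambda_x$ be the likelihood ratio given $x$, and put $\lambda_n=\lambda/(1-d/n)$. For $x,y\in\mathcal X$, write $\zeta=\sum_{i\in U}x_iy_i$. Fix $\lambda'\in(\lambda,1)$. Independence of the edges gives
$$\mathbb E_0\Lambda_x\Lambda_y=\prod_{i<j}\Bigl(1+\frac{\lambda_n}nx_iy_ix_jy_j\Bigr)\le e^{\lambda_n(m+\zeta)^2/(2n)}\le e^{(\lambda'\zeta^2+Cm^2)/(2n)}.$$
For independent uniform $x,y\in\mathcal X$, Stirling's formula bounds the probability that $\zeta=z=4k-N$ by
$$\binom{N/2}{k}^2\Big/\binom N{N/2}\le CN^{-1/2}e^{-z^2/(2N)}.$$
Put $F_t=|\mathcal X|^{-2}\sum_{x,y}\Lambda_x\Lambda_y\mathbf 1\{|\zeta|\ge t\}$. Summing over $z$ yields
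$$\mathbb E_0F_t\le Ce^{(Cm^2-ct^2)/n}.$$
Since $F_0=\Lambda^2$, the first claim follows. For the true labeling and a posterior sample, the inequality $F_t\le\Lambda^2$ gives
$$\mathbb P(|\zeta|\ge t)=\mathbb E_0[F_t/\Lambda]\le(\mathbb E_0F_t)^{1/2}.$$
Integrating this tail bound shows $\mathbb E\zeta^2\le C(m^2+n)$. Finally, $Q=(m+\zeta)/n$. ∎

Let $I$ be an independent, uniformly random $k$-subset of $[n]\setminus\{v\}$. Lemma 1 implies
$$\mathbb E\bigl(\mathbb E[x^I\mid G]\bigr)^2\le Ck^2\varepsilon^2\quad(k\ge2),\qquad \mathbb E\bigl(\mathbb E[x_vx^I\mid G]\bigr)^2\le Ck^2\varepsilon^2\quad(k\ge1),\tag{4}$$
where $I$ is held fixed in the inner expectations. Indeed, the left sides equal $\mathbb E[x^Iy^I]$ and $\mathbb E[x_vy_vx^Iy^I]$. By symmetry we may take $v$ uniform in $U$. Sampling the other indices independently from $[n]$ changes these quantities by $O(k^2/n)$. It turns them into $\mathbb EQ^k$ and $\mathbb E[Q^k\zeta/N]$, both of which are $O(\varepsilon^2)$.

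The next lemma is the key estimate. We need both its leading constant and the size of its error.

**Lemma 2.** *If $\lambda<1$ and $\rho\le1/2$, then*
$$\mathbb EM_v^2\le\frac{\lambda\rho}{1-\lambda}+C\varepsilon^2.$$

*Proof.* Write $\mathbb E^-=\mathbb E[\,\cdot\mid G^-]$, and put $\mu_j=\mathbb E^-x_j$ and $T=\frac1n\sum_jx_j\mu_j^2$. The quantity $\frac1n\sum_j\mu_j^2$ is the mean normalized inner product of two independent samples from $\mathbb P(\cdot\mid G^-)$. Two applications of Jensen's inequality therefore give
$$\mathbb ET^2\le n^{-2}\sum_{i,j}\mathbb E(\mathbb E^-x_ix_j)^2\le\mathbb EQ^2\le C\varepsilon^2.$$

Let $\bar x$ be the average label of the isolated unrevealed vertices of $G^-$, a set that contains $v$. By (2), $\mathbb E\bar x^2=O(1/n)$. By (1), permuting the labels on this set preserves both the posterior and $T$. Hence $\mu_v=\mathbb E^-\bar x$ and $\mathbb E[x_vT]=\mathbb E[\bar xT]$. It follows that
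$$\mathbb E\mu_v^2=O(1/n),\qquad |\mathbb E[x_vT]|\le C\varepsilon^2.\tag{5}$$

Let $J$ be the set of neighbors of $v$. Formula (1) gives
$$M_v=\frac{\mathbb E^-\bigl[x_v\prod_{j\in J}(1+\tau x_vx_j)\bigr]}{\mathbb E^-\prod_{j\in J}(1+\tau x_vx_j)}=\frac{\alpha+\alpha'}{1+\beta},$$
where
$$\alpha=\tau\sum_{j\in J}\mu_j,\qquad \alpha'=\sum_{I\subset J,\ |I|\ne1}\tau^{|I|}\,\mathbb E^-[x_v^{|I|+1}x^I],\qquad \beta=\sum_{\emptyset\ne I\subset J}\tau^{|I|}\,\mathbb E^-[x_v^{|I|}x^I].$$
Since $M_v-\alpha=\alpha'-\beta M_v$, we have $|M_v-\alpha|\le|\alpha'|+|\beta|$. Given $G^-$, any particular $k$-set equals $J$ with probability at most $(a/n)^k$. By Jensen's inequality, (4) also holds for $G^-$. Together with (5), this gives
$$\mathbb E(M_v-\alpha)^2\le C\sum_{k\ge0}\frac{a^k}{k!}4^k(k+1)^2\varepsilon^2\le C\varepsilon^2.$$

Put $\bar q=\frac1n\sum_j\mathbb E\mu_j^2$. Balance gives $\sum_j\mu_j=0$, so
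$$\mathbb E[x_v\alpha]=\frac{\tau d}n\sum_{j\ne v}\mathbb E[\mu_v\mu_j+\theta\mu_j^2]=\lambda\bar q+O(1/n).$$
The edges at $v$ are independent given $(x,G^-)$, so
$$\mathbb E\alpha^2\ge\tau^2\sum_{j\ne v}\mathbb E[p_{vj}(1-p_{vj})\mu_j^2]=\lambda\bar q+\lambda\theta\,\mathbb E[x_vT]+O(1/n).$$
As $\alpha$ is a function of $G$, we conclude that
$$\mathbb EM_v^2=\mathbb E(M_v-\alpha)^2+2\mathbb E[x_v\alpha]-\mathbb E\alpha^2\le\lambda\bar q+C\varepsilon^2.$$
Jensen's inequality gives $\bar q\le\rho+\mathbb EM_v^2$, and the claim follows. ∎

### 3.2 The Census Approximates the Posterior Mean

In Lemmas 3 and 4 we assume $\lambda<1\le\kappa$, $\rho\to0$ and $L=\lceil\ell+\log_d\ell\rceil$. Put $B=\rho\kappa^L$. Then $\rho d^L=O(L)$ and $B=O(L\rho^\gamma)$. Since $\gamma>1/2$,
$$L^kB^2/\rho\to0\quad\text{and}\quad L^kB\to0\qquad\text{for every fixed }k.\tag{6}$$

**Lemma 3.** $\displaystyle \mathbb E(M_v-S_v)^2\le\frac{\rho\lambda^{L+1}}{1-\lambda}+C\varepsilon^2.$

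*Proof.* We expand $\mathbb E[x_vS_v]$ over paths and $\mathbb ES_v^2$ over pairs of paths. The law of any $2L$ unrevealed labels has density $1+O(L^2/n)$ with respect to independent uniform signs. We compute with independent signs first and correct for this at the end.

A path of length $t$ contributes $(\lambda/n)^t$ to $\mathbb E[x_vS_v]$. The number of possible admissible paths of length $t$ lies between $mn^{t-1}(1-t\rho-t^2/n)$ and $mn^{t-1}$. Hence
$$\mathbb E[x_vS_v]\ge\rho\sum_{t=1}^L\lambda^t-C\varepsilon^2.\tag{7}$$
With signs removed, the sum is at most $\rho\sum_{t\le L}\kappa^t\le LB$.

Now consider a pair $(\pi,\pi')$. The edges of $\pi'$ outside $\pi$ form segments whose interiors avoid $\pi$. Some number $g$ of them have both ends on $\pi$. There may also be one final segment ending at a new revealed vertex. Together with $\pi$, the ordered list of oriented segments determines $\pi'$.

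The union has $g$ independent cycles and at most two revealed vertices. If it has $e$ edges, it is present with probability at most $2^{g+1}(d/n)^e$. To see this, bound $1+\theta x_ix_j$ by $2$ outside a spanning tree, and average the remaining product over the unrevealed labels.

A segment of length $k$ with both ends on $\pi$ can be chosen in at most $(L+1)^2n^{k-1}$ ways, and it carries weight $(\kappa/n)^k$. Summing over $k\le L$ gives $O(L^3B/m)$. A final segment similarly gives $O(L^2B)=o(1)$. So the pairs with a given $g$ contribute, with signs removed, at most
$$CLB\,(CL^3B/m)^g.\tag{8}$$
By (6), the total over $g\ge1$ is $O(L^4B^2/m)=o(1/n)$.

Suppose $g=0$. The pairs with $\pi=\pi'$ contribute at most $\rho\sum_{t=1}^L\lambda^t$. Otherwise the paths share their first $k\ge0$ edges and then follow disjoint branches of lengths $s,t\ge1$ to distinct $u,u'\in R$. This union is present with probability $(d/n)^{k+s+t}(1+\theta^{s+t}x_ux_{u'})$. The number of choices for its unrevealed vertices is at most $n^{k+s+t-2}$ and does not depend on $u,u'$. Since $R$ is balanced,
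$$\sum_{u\ne u'}x_ux_{u'}(1+\theta^{s+t}x_ux_{u'})=-m+m(m-1)\theta^{s+t}\le m^2\theta^{s+t}.$$
After multiplying by the weight $\theta^{2k+s+t}$, these pairs contribute at most $\rho^2\sum_{k,s,t}\lambda^{k+s+t}=O(\rho^2)$. Therefore
$$\mathbb ES_v^2\le\rho\sum_{t=1}^L\lambda^t+C\varepsilon^2.\tag{9}$$

By (8), both expansions total $O(LB)$ with signs removed. Restoring the true label law thus changes them by $O(L^3B/n)=o(1/n)$, so (7) and (9) hold in our model. Substituting them and Lemma 2 into
$$\mathbb E(M_v-S_v)^2=\mathbb EM_v^2-2\mathbb E[x_vS_v]+\mathbb ES_v^2$$
proves the lemma. ∎

### 3.3 Comparison with a Branching Process

Write $-\log(1-p_{ij})=\frac{d'}n(1+\theta'x_ix_j)$, where $d'=d+O(1/n)$ and $\theta'=\theta+O(1/n)$. Given $x$, build a tree $\mathcal T$ of depth $L$ whose individuals carry marks in $[n]$. The root has mark $v$. An individual with mark $i\in U$ has, independently for every $j\in[n]$, a Poisson number of children with mark $j$, with mean $-\log(1-p_{ij})$. Individuals with marks in $R$ are called revealed and have no children.

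By balance, the numbers of unrevealed and revealed children are independent Poisson variables with means $d'(1-\rho)$ and $d'\rho$. Each child independently has its parent's label with probability $(1+\theta')/2$.

Scan $\mathcal T$ in breadth-first order. Delete an individual, with its descendants, if an earlier surviving individual has the same mark. The survivors have the law of the breadth-first search tree of $G$ from $v$, stopped at $R$ and at depth $L$. This holds because each unseen mark $j$ appears below $i$ independently with probability $p_{ij}$.

**Lemma 4.** $\mathbb E|S_v|=(1+o(1))\,r(\rho)+o(n^{-1/2}).$

*Proof. Step 1: passing to the tree.* Give a revealed individual at depth $t$ the weight $\theta^t$, and let $S^{\mathcal T}$ be the weighted sum of revealed labels. Both $S_v$ and $S^{\mathcal T}$ contain the corresponding sum over the search tree as a subsum. The expected total weight in $S_v$ is at most that in $S^{\mathcal T}$, because paths are walks and $p\le-\log(1-p)$. Thus $\bigl|\mathbb E|S_v|-\mathbb E|S^{\mathcal T}|\bigr|$ is at most twice the expected deleted weight.

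By the Mecke formula for Poisson processes, the tree seen from a distinguished revealed individual consists of its ancestral line, with an independent copy of the process attached to each proper ancestor. The expected numbers of other unrevealed and revealed individuals are therefore $O(Ld^L)$ and $O(L\rho d^L)$.

Given the labeled tree and its revealed set, the non-root marks are independent and uniform in classes of size $N/2$ or $m/2$. The distinguished individual can be deleted only if it or an ancestor shares a mark with another individual. This has probability $O(L^2d^L/n)$. The expected total weight is $O(LB)$. By (6), the expected deleted weight is
$$O(L^3Bd^L/n)=O(L^4B/m)=o(n^{-1/2}).$$

*Step 2: independent signs.* The labels on $\mathcal T$ can be generated by keeping each edge with probability $\theta'$ and giving each resulting cluster an independent uniform sign. Resample the sign of every revealed individual whose cluster contains another revealed individual. The revealed signs are now independent and uniform given the tree.

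By the same ancestral-line description, a distinguished individual is resampled with probability $O(LB)$. The expected absolute change in the sum is $O(L^2B^2)=o(\rho)$.

Next, replace the offspring means by $d$ and $d\rho$. Their relative change is $O(\rho)$. Coupling the two trees as thinnings of a common tree costs $O(L\rho\cdot LB)=o(\rho)$. We have shown that
$$\mathbb E|S_v|=\mathbb E|Z|+o(\rho)+o(n^{-1/2}),\qquad Z=\sum_{k=1}^L\theta^k\sum_{i=1}^{K_k}\xi_{k,i}.\tag{10}$$
Here the $\xi_{k,i}$ are independent uniform signs. Given $(W_t)$, the $K_k$ are independent Poisson variables with means $\rho d^kW_{k-1}$.

*Step 3: the case $\kappa>1$.* Use $|z|=\frac2\pi\int_0^\infty(1-\cos tz)t^{-2}dt$ and $\rho^\gamma=\theta^\ell$ to obtain
$$\frac{\mathbb E|Z|}{\rho^\gamma}=\frac2\pi\int_0^\infty\left[1-\mathbb E\exp\Bigl(-\sum_{k=1}^LW_{k-1}d^{k-\ell}\bigl(1-\cos(\theta^{k-\ell}t)\bigr)\Bigr)\right]\frac{dt}{t^2}.$$
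Since $d>1>d\theta^2$, the terms of $h_\ell(t)$ have bounds that decay geometrically in $|k-\ell|$. Also $\ell\to\infty$, $L-\ell\to\infty$ and $W_k\to W$ in mean. For each $t$, the sum in the exponent therefore differs from $Wh_\ell(t)$ by $o(1)$ in mean absolute value.

Splitting the series where $\theta^{k-s}t$ crosses one gives $h_s(t)\le Ct^{1/\gamma}$, uniformly in $s$. Both the integrand above and that of $\Psi$ are thus bounded by $\min(1,Ct^{1/\gamma})/t^2$, which is integrable because $\gamma<1$. Dominated convergence gives $\mathbb E|Z|/\rho^\gamma=\Psi(\ell)+o(1)$. It also shows that $\Psi$ is continuous. Positivity and periodicity follow from the definition, so $\Psi$ is bounded away from zero.

*Step 4: the case $\kappa=1$.* Here $\theta=\lambda=1/d$. Use the first moment for depths up to $\ell$ and the second moment for the rest:
$$\mathbb E|Z|\le\rho\ell+\Bigl(\rho\sum_{k>\ell}\lambda^k\Bigr)^{1/2}=\rho\ell+O(\rho).$$
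For the lower bound, put $\bar K_k=K_1+\dots+K_k$. The events $\{K_k=\bar K_k=1\}$ are disjoint. On the $k$-th event, the mean of $|Z|$ over the signs is at least $\theta^k$, by Jensen's inequality. Since $\sup_t\mathbb EW_t^2<\infty$, this event has probability at least
$$\mathbb EK_k-\mathbb E[\bar K_k(\bar K_k-1)]\ge\rho d^k-C(\rho d^k)^2.$$
Summing over $k\le\ell$ gives $\mathbb E|Z|\ge\rho\ell-O(\rho)$. In both cases, (10) completes the proof. ∎

### 3.4 Weak Signals and the Optimal Overlap

For $\kappa<1$, an error of order $\rho$ would hide the leading constant. We use percolation instead. The second bound below will be applied to the CSDP.

**Lemma 5.** *Suppose $\rho$ and $\kappa'=(1-\rho)\kappa$ are bounded above by a constant less than one. Then*
$$\mathbb E|M_v|\le\frac{\rho\kappa}{1-\kappa'}+O(n^{-1/2}),\qquad \frac1{n^2}\sum_{i\ne j}\mathbb E\bigl|\mathbb E[x_ix_j\mid G]\bigr|\le\frac{\rho^2}{(1-\kappa')^2}+O(n^{-1/2}).$$

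*Proof.* Write $G=G_0\cup H$. Here $G_0$ is an independent Erdős–Rényi graph with edge probability $b/n$. The graph $H$ joins each pair with equal labels independently with probability $p=(a-b)/(n-b)$. Given $(G_0,H)$, the labeling is uniform among the members of $\mathcal X$ that are constant on the components of $H$.

Call a vertex *anchored* if its component in $H$ meets $R$. For $i\in U$, let $\mathcal C_i$ be its component in the induced graph $H[U]$. Since $pN/2=\kappa'+O(1/n)$, comparison with a subcritical branching process gives $\mathbb E|\mathcal C_i|^2=O(1)$. By symmetry, $\mathbb P(j\in\mathcal C_i)=O(1/n)$ for $j\ne i$.

Suppose $i$ is not anchored and $j\notin\mathcal C_i$. Reveal $G_0$, $H$ and all labels except those of $\mathcal C_i$ and of the $H$-isolated vertices in $U\setminus\{i,j\}$. Then $x_j$ is known. The odds between the two values of $x_i$ are the binomial ratio in (3), with $|k|=|\mathcal C_i|$. By (2), (3) and Cauchy–Schwarz, this case contributes $O(n^{-1/2})$ to the expected absolute conditional mean of $x_ix_j$. The same holds with $i$ and $j$ exchanged. Jensen's inequality now gives
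$$\mathbb E\bigl|\mathbb E[x_ix_j\mid G]\bigr|\le\mathbb P(i\text{ and }j\text{ are anchored})+O(n^{-1/2}).$$

Given $x$, a union bound over paths shows that $i\in U$ is anchored with probability at most
$$\eta=\sum_{t\ge1}\frac m2\Bigl(\frac N2\Bigr)^{t-1}p^t=\frac{\rho\kappa}{1-\kappa'}+O(1/n).$$
Taking $j\in R$ proves the first claim. If $i,j\in U$ are both anchored and $j\notin\mathcal C_i$, they have edge-disjoint paths to $R$. This has probability at most $\eta^2$. The second claim follows from $\rho+(1-\rho)\eta=\rho/(1-\kappa')+O(1/n)$. ∎

**Proof of Theorem 1.** The census has expected overlap $\mathbb E[M_v\operatorname{sgn}S_v]$, with $\operatorname{sgn}0=0$.

Suppose $\kappa\ge1$. Then $\rho\lambda^L=\rho^{2\gamma}\lambda^{L-\ell}=o(r(\rho)^2)$ and $\rho=o(r(\rho))$. Lemma 3 gives $\mathbb E|M_v-S_v|=o(r(\rho))+O(n^{-1/2})$. Both assertions follow from Lemma 4 and
$$\mathbb E|S_v|-\mathbb E|M_v-S_v|\le\mathbb E[M_v\operatorname{sgn}S_v]\le\Omega_n\le\mathbb E|S_v|+\mathbb E|M_v-S_v|.$$

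Suppose $\kappa<1$. Lemma 5 gives the upper bound. For the lower bound, fix $L$ and let $\nu$ count the admissible paths from $v$ in $G$. Then
$$\Bigl|\operatorname{sgn}S_v-\sum_{\text{admissible }\pi\subset G}x_{u(\pi)}\Bigr|\le2\nu(\nu-1).$$
The union of two distinct admissible paths contains either two revealed vertices, or one revealed vertex and a cycle. Hence $\mathbb E[\nu(\nu-1)]=O_L(\rho^2+\rho/n)=o(\rho)$. The path count leading to (7), without the weights, gives
$$\mathbb E[x_v\operatorname{sgn}S_v]=(1+o(1))\,\rho\sum_{t=1}^L\kappa^t.\tag{11}$$
This holds for every fixed $L$ and any $\kappa$. For $\kappa<1$, letting $L$ grow sufficiently slowly yields $(1+o(1))r(\rho)$. ∎

### 3.5 At the Threshold

When $\lambda=1$, the linear term no longer contracts. The quadratic term of the recursion then sets the scale.

**Proof of Theorem 2.** *Step 1: reduction to a tree.* Take a Poisson$(d)$ Galton–Watson tree with a uniform root label. Each child copies its parent's label with probability $(1+\theta)/2$ and is revealed with probability $\rho$. Descendants of revealed vertices are irrelevant and may be discarded. Let $X_t^-$ be the posterior mean of the root given the tree and the revealed labels to depth $t$. Let $X_t^+$ also condition on all labels at depth $t$.

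At fixed depth, the coupling of Section 3.3 deletes nothing with high probability, and the neighborhood of $v$ is a tree with high probability. We claim that
$$\mathbb E|X_t^-|\le\Omega(\lambda,\rho)\le\mathbb E|X_t^+|.$$
For the lower bound, use the tree estimator. For the upper bound, reveal all labels except those of isolated vertices and of vertices at distance less than $t$ from $v$. By (1), the posterior in the ball is the tree posterior reweighted by a binomial coefficient. By (2) and (3), this coefficient is constant up to a factor tending to one in probability.

The sequence $X_t^-$ is a martingale. By the Markov property, $X_t^+$ is a reverse martingale. Let $X$ be either limit. It suffices to find the asymptotics of $\mathbb E|X|$.

*Step 2: the recursion.* Let $Y$ be a uniform sign with probability $\rho$, and a copy of $X$ otherwise. Its law is symmetric. Let $Y_1,\dots,Y_K$ be the posterior means of the root's children, computed from their own subtrees. Bayes' rule gives
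$$X=\frac{D_1}{D_0},\qquad D_0\pm D_1=\prod_{j=1}^K(1\pm\theta Y_j).$$
Let $\tilde{\mathbb E}$ denote expectation when $K$ is Poisson$(d)$ and the $Y_j$ are independent copies of $Y$. Given root label $\pm1$, the $Y_j$ are independent with density $1\pm\theta y$ relative to the law of $Y$. Their true joint law therefore has density $D_0$ relative to $\tilde{\mathbb E}$. Note that $(1-\theta)^K\le D_0\le2^K$.

Put $q=\mathbb EX^2$, $q_2=\mathbb EY^2=\rho+(1-\rho)q$ and $q_4=\mathbb EY^4$. The average of $D_0$ over the signs of the $Y_j$ is one. By Jensen's inequality,
$$1-q=\tilde{\mathbb E}\Bigl[D_0^{-1}\prod_j(1-\theta^2Y_j^2)\Bigr]\ge e^{-\lambda q_2}.$$
Thus $(1-q_2)e^{\lambda q_2}\ge1-\rho$. This forces $q_2\to0$, because $(1-z)e^z<1$ for $z>0$.

*Step 3: moments.* Under $\tilde{\mathbb E}$, a monomial in $k$ distinct variables $Y_j$ has mean zero unless all its exponents are even. Its mean is at most $q_2^k$, and at most $q_2^{k-1}q_4$ if some exponent is at least four. Since $K$ has all exponential moments, expanding gives
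$$\tilde{\mathbb E}D_1^2=\lambda q_2+O(q_2^3),\qquad \tilde{\mathbb E}[D_1^2(D_0-1)]=\lambda^2q_2^2+O(q_2^3),$$
$$\tilde{\mathbb E}[(1-\theta)^{-K}D_1^2(D_0-1)^2]=O(q_2^3+q_2q_4).$$
In the last expression, every monomial has degree at least six and at least two variables. Now use $q=\tilde{\mathbb E}[D_1^2/D_0]$ and $1/D_0=1-(D_0-1)+(D_0-1)^2/D_0$. This yields
$$q=\lambda q_2-\lambda^2q_2^2+O(q_2^3+q_2q_4).\tag{12}$$

Let $S=\theta\sum_jY_j$. The identity $X-S=(D_1-S)-X(D_0-1)$ gives $|X-S|\le C^K\sum_{i<j}|Y_iY_j|$. So the second and fourth moments of $X-S$ are $O(q_2^2)$. Also
$$\mathbb ES^4=\tilde{\mathbb E}[D_0S^4]=d\theta^4q_4+O(q_2^2).$$
We have $q_4\le\rho+\mathbb EX^4$ and $d\theta^4\to1/d<1$. Minkowski's inequality therefore gives $q_4=O(\rho+q_2^2)$.

Since $q_2-q=\rho(1-q)$, equation (12) becomes
$$(1+o(1))q_2^2-(\lambda-1)q_2-(1+o(1))\rho=0.$$
Consequently,
$$q_2\sim\tfrac12\Bigl(\lambda-1+\sqrt{(\lambda-1)^2+4\rho}\Bigr).\tag{13}$$
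The hypothesis on $\lambda$ gives $q_2\ge c\sqrt\rho$. Hence $q\sim q_2$ and $\mathbb EX^4=O(q_2^2)$.

*Step 4: the limit law.* The variables $X/\sqrt{q_2}$ have bounded fourth moments. Any subsequential limit $V$ is therefore symmetric with variance one, and $Y/\sqrt{q_2}$ has the same limit. We have $\mathbb E(X-S)^2=o(q_2)$ and $\tilde{\mathbb E}|D_0-1|\to0$. Thus $V$ has the law of $d^{-1/2}\sum_{j\le K}V_j$, where the $V_j$ are independent copies of $V$.

Iterating, $V$ has the law of $d^{-t/2}\sum_{j\le d^tW_t}V_j$ for every $t$. By the central limit theorem, it is distributed as $\sqrt W$ times an independent standard Gaussian. Uniform integrability gives $\mathbb E|X|\sim\sqrt{2q_2/\pi}\;\mathbb E\sqrt W$, and (13) finishes the proof. ∎

## 4 Semi-Supervised Testing and SDP

Sheng and Strohmer bound the CSDP value separately under the two hypotheses. We instead bound the difference of its expectations, in two ways.

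### 4.1 Comparing the CSDP Values

For $0\le s\le\theta$, let $\mathbb E_s$ refer to the edge probabilities $\frac dn(1+sx_ix_j)$. The null hypothesis is $s=0$ and the block model is $s=\theta$.

**Lemma 6.**
$$\frac{\partial}{\partial s}\mathbb E_sf\ge\frac dn\Bigl(2m(m-1)-\sum_{i\ne j}\mathbb E_s\bigl|\mathbb E_s[x_ix_j\mid G]\bigr|\Bigr).$$

*Proof.* Put $\nabla_{ij}f=f(G\cup\{ij\})-f(G\setminus\{ij\})$. Differentiating the product measure given $x$ shows that the derivative equals
$$\frac dn\sum_{i<j}\mathbb E_s[x_ix_j\nabla_{ij}f].$$
For $i,j\in R$, the constraint gives $\nabla_{ij}f=2x_ix_j$. For other pairs, $\nabla_{ij}f$ is a function of $G$ bounded by $2$ in absolute value, since $|X_{ij}|\le1$. Each such term is at least $-2\mathbb E_s|\mathbb E_s[x_ix_j\mid G]|$. Adding and subtracting the revealed pairs gives the claim. ∎

**Lemma 7.** $\mathbb E_\theta f\ge(1-\theta)\mathbb E_0f+\kappa m^2/n-O(1).$

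*Proof.* Draw $G$ under the null law, and let $X$ be an optimizer chosen as a function of $G$. Independently for each pair, with probability $\theta$, replace its edge indicator by a Bernoulli variable with mean $\frac dn(1+x_ix_j)$. The resulting graph $G'$ follows the block model. For $i\ne j$, its centered adjacency matrix satisfies
$$\mathbb E[\tilde A'_{ij}\mid G,x]=(1-\theta)\tilde A_{ij}+\frac\kappa nx_ix_j.$$
The matrix $X$ is feasible for $G'$ and independent of $x$. The vector $\tilde x=\mathbb Ex$ equals $x$ on $R$ and zero on $U$. Since $\mathbb E[xx^\top]\succeq\tilde x\tilde x^\top$, we get
$$\mathbb E\langle xx^\top,X\rangle\ge\mathbb E\langle\tilde x\tilde x^\top,X\rangle=m^2.$$
Take expectations in $f(G')\ge\langle\tilde A',X\rangle$. The diagonal contributes $O(1)$. ∎

### 4.2 Detectability

We use one external bound (Fan and Montanari, 2017, Theorem 2.2). For an Erdős–Rényi graph with fixed $d\ge1$, the value of the program without label constraints almost surely satisfies
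$$\limsup_n\frac1n\operatorname{SDP}(\tilde A)\le2\sqrt d\Bigl(1-\frac1{2d}\Bigr).\tag{14}$$

**Proof of Theorem 3.** *Part 1.* Consider the statistic $\sum_{i<j,\ i,j\in R}x_ix_j(A_{ij}-d/n)$. Its mean is zero under the null law and $\binom m2\kappa/n$ under the block model. Its variance is $O(m^2/n)$ under both. If $m^2/n\to\infty$, thresholding halfway between the means succeeds by Chebyshev's inequality.

If $\lambda<1$ and $m=O(\sqrt n)$, Lemma 1 gives $\mathbb E_0\Lambda^2=O(1)$. Hence $\mathbb P(\mathcal A)\le C\sqrt{\mathbb P_0(\mathcal A)}$ for every rejection region $\mathcal A$, and no test succeeds.

*Part 2.* Changing one edge changes $f$ by at most $2$. By symmetry, the conditional law of $f$ is the same for every $x\in\mathcal X$. The Efron–Stein inequality thus gives $\operatorname{Var}f=O(n)$ under both hypotheses. It suffices to show that
$$\Delta=\liminf_n\frac{\mathbb E_\theta f-\mathbb E_0f}n>0.$$

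Bounding each conditional mean in Lemma 6 by one gives $\Delta\ge\kappa(2\rho^2-1)$. This is positive if $\rho>1/\sqrt2$.

If $\rho>\sqrt2\,d^{-1/4}$, then $d>4$. By (14) and concentration, $\mathbb E_0f\le(2\sqrt d+o(1))n$. Lemma 7 gives $\Delta\ge\theta(d\rho^2-2\sqrt d)>0$.

Finally, if $\rho>1-1/(a-b)$, then $(1-\rho)\kappa<1/2$. Apply Lemma 5 at each $s\in(0,\theta]$ and integrate Lemma 6. By bounded convergence,
$$\Delta\ge d\rho^2\int_0^\theta\Bigl(2-\frac1{(1-(1-\rho)sd)^2}\Bigr)\,\mathrm ds=\kappa\rho^2\Bigl(2-\frac1{1-(1-\rho)\kappa}\Bigr)>0.\qquad∎$$

## 5 Conclusion

Revealed labels make weak recovery possible for all parameters, but their value still changes sharply at two places. For $a-b<2$, the optimal overlap is linear in $\rho$. Between $a-b=2$ and the Kesten-Stigum threshold, it has a continuously varying exponent. At the threshold, the exponent drops to $1/4$. Everywhere strictly below the threshold, a weighted vote is optimal to first order.

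Three questions remain. Theorem 1 does not resolve expected overlaps smaller than $n^{-1/2}$. Theorem 2 lets $n\to\infty$ first, so it does not describe the finite-size critical regime. Finally, we have not proved that the CSDP test succeeds for every $\rho>0$ when $a-b>1$.
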